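# Sharp Dimension Bounds for Sparse Grid Scenario Generation with Gaussian Shortfall Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse grid scenario moves only a few of the $d$ random factors away from their means. We determine what this costs for Gaussian shortfall objectives, such as the CVaR objective, when the weights may be any real numbers. With $K\ge d^4$ scenarios, each moving at most $s\le d/12$ factors, the best worst-case error is $\exp(-\Theta(s\min\{s,\log K\}/d))$, up to constant factors. We also consider smooth convex costs of one linear form, in classes given by derivative bounds. Every accuracy can be reached at a grid level independent of $d$ if and only if the class is quasi-analytic. Otherwise every sufficiently small fixed error needs level $\Theta(\sqrt d)$.

## 1 Introduction

Shortfall costs occur in portfolio selection, inventory control and asset liability management, and they give the simplest two-stage linear programs. Let $\gamma$ be the standard normal distribution on $\mathbb R^d$ and let $\|\cdot\|$ be the Euclidean norm. We consider

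$$\text{minimize } c_0^Tx+\int \big(y(x)^T\xi-\alpha(x)\big)^+\,d\gamma(\xi)\quad\text{subject to } x\in X, \tag{$\mathcal P$}$$

where $X$ is a nonempty polyhedron, $y(\cdot)$ and $\alpha(\cdot)$ are affine, and the optimal value is finite. We normalize so that $\|y(x)\|\le1$ on $X$. Up to scaling, the CVaR model of Rockafellar and Uryasev [18] with normal returns has this form.

Chen and Mehrotra [3] proposed to generate scenarios from Smolyak's sparse grid [21]. They reported good results on three examples with three to six random factors, including the CVaR model. They argued that the method profits from negative weights and from smoothness, and they raised the problem of choosing nodes and weights optimally. We ask how much these features can achieve as $d$ grows.

Call the number of nonzero coordinates of a scenario its *order*. A sparse grid of level $q$ contains only scenarios of order less than $q$. We prove the following.

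1. **Order against number of scenarios.** With $K\ge d^4$ scenarios of order at most $s\le d/12$, the best worst-case error for $(\mathcal P)$ lies between $ce^{-C\lambda}$ and $Ce^{-c\lambda}$, where
$$\lambda=\frac{s\,\min\{s,\log_2K\}}{d}.\tag{1}$$
No other restriction is placed on nodes or weights (Theorem 4.1). In particular, a rule of polynomial size and fixed nontrivial accuracy needs scenarios of order $\Omega(d/\log d)$.

2. **The exact amount of smoothness that helps.** Replace the positive part by a smooth convex function from a class given by derivative bounds. For each sufficiently small fixed error, the required level is either bounded in $d$ or of order $\sqrt d$. The Denjoy–Carleman condition decides which (Theorem 4.2). No finite order of differentiability is enough, but the logarithmic barrier regularization mentioned in [3] is.

3. **Smolyak's own weights.** Under the assumptions on the univariate rules stated in Section 5.1, the computed optimal value of a CVaR problem tends to $-\infty$ with $d$, uniformly over the levels $3\le q\le d/2+1$ (Theorem 5.1).

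Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2 Approximating the shortfall using scenarios

A *rule* is a signed measure $Q=\sum_{k=1}^Kw_k\delta_{\xi^k}$ with $\sum_k w_k=1$. Its order is the largest order of its scenarios. Put

$$D(\mu,\mu')=\sup_{\|y\|\le1,\ \alpha\in\mathbb R}\Big|\int(y^T\xi-\alpha)^+\,d(\mu-\mu')\Big|,\qquad \operatorname{err}(Q)=D(Q,\gamma).$$

Thus $\operatorname{err}(Q)$ is the uniform error in the objective, the kind of error controlled in the epi-convergence proof of [3]. It is also the supremum of the error in optimal value over all instances of $(\mathcal P)$, since $X$ may be a single point. The rule $\delta_0$, which ignores randomness, has error $\varepsilon_0=(2\pi)^{-1/2}$.

To measure smoothness, let $M=(M_j)_{j\ge0}$ be a positive sequence with $M_0=1$ and nondecreasing ratios $\rho_j=M_j/M_{j-1}$. Define

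$$\mathcal U_M=\{u\in C^\infty(\mathbb R)\text{ convex}:\ |u'|\le1,\ \ \|u^{(j+2)}\|_{L^1}\le M_j\ \ \forall j\ge0\},$$

$$\operatorname{err}_M(Q)=\sup_{u\in\mathcal U_M,\ \|y\|\le1}\Big|\int u(y^T\xi)\,d(Q-\gamma)\Big|.$$

The class is *quasi-analytic* if $\sum_j1/\rho_j=\infty$. Every $u\in\mathcal U_M$ satisfies

$$u(v)=u(0)+u'(-\infty)v+\int u''(\alpha)\big[(v-\alpha)^+-(-\alpha)^+\big]d\alpha .\tag{2}$$

Since $v=v^+-(-v)^+$, it follows that $\operatorname{err}_M(Q)\le3\operatorname{err}(Q)$.

Chen, Mehrotra and Papp [4] prove convergence rates for sparse grid scenarios under a regularity assumption, and Zhou and Hegland [23] study the preservation of convexity. Linear recourse functions generally lack the mixed derivatives behind such rates; see Heitsch, Leövey and Römisch [9]. Dũng and Ullrich [6] give lower bounds for arbitrary weights on Smolyak grids, and Kazashi, Suzuki and Goda [11] prove that Gauss–Hermite sparse grids are suboptimal. Both results concern a fixed dimension. The closest high-dimensional lower bound that we know is due to Plaskota [17]. It concerns the $L_2$-discrepancy of sparse grids and is polynomial in the inverse error. Griebel and Holtz [8] exploit low effective dimension, and Zech and Schwab [22] obtain dimension-independent rates for holomorphic integrands whose variables have decaying importance. Here all variables are equally important.

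Our tools come from the approximation of Boolean functions. We use symmetrization (Minsky and Papert [15]) and the degree bounds for the OR function of Nisan and Szegedy [16], Kahn, Linial and Samorodnitsky [10], and Buhrman, Cleve, de Wolf and Zalka [2]. Our weights adapt the approximate inclusion–exclusion of Linial and Nisan [14]. A Boolean analogue of the trade-off in (1), between degree and coefficient size, is due to Servedio, Tan and Thaler [20]; see also Bogdanov, Mande, Thaler and Williamson [1]. The link between weighted polynomial approximation and quasi-analyticity is classical; see Koosis [12]. Our contribution is to reduce scenario generation to these univariate problems, in both directions.

We construct the weights in Section 3 and prove the matching bounds in Section 4. Section 5 treats two examples and discusses the scope of the results.

## 3 Reweighted sparse grids

### 3.1 The grids

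Let $\{0\}=X_1\subsetneq X_2\subset X_3\subset\cdots$ be symmetric subsets of $\mathbb R$ with $|X_\ell|\le2^\ell$ and with dense union. They represent the univariate nodes after the inverse normal transformation. A *generalized sparse grid*, as in Gerstner and Griebel [7], is a set

$$\bigcup_{(\ell_1,\dots,\ell_d)\in I}X_{\ell_1}\times\cdots\times X_{\ell_d}$$

with $I$ finite and downward closed. The *regular* grid $\mathcal H(q,d)$ of level $q$ corresponds to $\sum_j(\ell_j-1)\le q-1$. We use three elementary facts.

- **(G1)** Points of $\mathcal H(q,d)$ have order at most $q-1$. A point of $X_\ell^d$ of order at most $k$ lies in $\mathcal H(k(\ell-1)+1,d)$.
- **(G2)** For $j\le\min\{d,q-1\}$ we have $\binom dj\le|\mathcal H(q,d)|\le\binom{d+q-1}{q-1}4^{q-1}$.
- **(G3)** A generalized grid containing a point of order $s$ has at least $2^s$ points, because any coordinates of that point may be set to zero.

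### 3.2 From polynomials to weights

Write $\hat\mu(z)=\int e^{iz^T\xi}d\mu$, and for $t\ge0$ let

$$W(t)=\sup_{j\ge0}t^j/M_j=\prod_{j\ge1}\max\{1,t/\rho_j\}.$$

**Lemma 3.1** *Let $\kappa$ be a finite symmetric signed measure on $\mathbb R$ with total mass zero and $\int v^2d|\kappa|<\infty$. Then $G(\alpha)=\int(v-\alpha)^+d\kappa(v)$ is even and integrable, $\hat G(t)=-\hat\kappa(t)/t^2$, and $\int G=\frac12\int v^2d\kappa$. Moreover, for all $\alpha$ and all $u\in\mathcal U_M$,*

$$|G(\alpha)|\le\frac1\pi\int_0^\infty\frac{|\hat\kappa(t)|}{t^2}dt,\qquad\Big|\int u\,d\kappa\Big|\le\frac1\pi\int_0^\infty\frac{|\hat\kappa(t)|}{t^2W(t)}dt .$$

**Proof:** Symmetry gives $G(\alpha)-G(-\alpha)=\int(v-\alpha)d\kappa=0$. For $v\ge0$ we have $\int_0^\infty(v-\alpha)^+\cos(t\alpha)\,d\alpha=(1-\cos tv)/t^2$, with value $v^2/2$ at $t=0$. Fubini's theorem gives the first assertions. Fourier inversion gives the first bound. By (2), $\int u\,d\kappa=\int u''G$. The second bound follows because $|\widehat{u''}(t)|\le M_j|t|^{-j}$ for every $j$. □

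Let $\nu$ be a symmetric probability measure on $\mathbb R$ with variance at most $4$ and $\hat\nu\ge-\theta$, where $0\le\theta<1$. Partition the coordinates into $b$ blocks of size at most $g$. For a set $J$ of blocks, let $\nu_J$ be the law of a vector whose coordinates are independent with law $\nu$ in these blocks and zero elsewhere. Put

$$\omega_J=(1+\theta)^{-|J|}\sum_{J'\subset J}(-1)^{|J'|}\nu_{J'} .$$

For a polynomial $p$ of degree at most $k$ with $p(0)=1$, define

$$\mu_p=\sum_{i=0}^k\Delta^ip(0)\sum_{|J|=i}\omega_J,\tag{3}$$

where $\Delta$ is the forward difference. This symmetric signed measure has mass one. It is concentrated on points of order at most $kg$.

**Lemma 3.2** *(a) For each $z\in\mathbb R^d$ there is a sum $N_z$ of $b$ independent Bernoulli variables with $EN_z\le2\|z\|^2$ and*

$$\hat\mu_p(z)-\widehat{\nu^{\otimes d}}(z)=E\big[p(N_z)-(-\theta)^{N_z}\big].$$

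*(b) If $|p(m)-(-\theta)^m|\le\delta$ for $m=1,\dots,b$, then $D(\mu_p,\nu^{\otimes d})\le\delta$.*

*(c) If $|p|\le2$ on $[0,b]$, then $\mu_p=\sum_{|J|\le k}c_J\nu_J$ with $\sum|c_J|\le2\cdot12^k$.*

**Proof:** (a) A product of numbers in $[-\theta,1]$ lies in $[-\theta,1]$. Hence for each block $B$,

$$\pi_B=\frac{1-\hat\nu_{\{B\}}(z)}{1+\theta}\in[0,1].$$

The inequality $1-\cos v\le v^2/2$ gives $\pi_B\le2\sum_{j\in B}z_j^2$. Let $N_z$ be a sum of independent Bernoulli variables with means $\pi_B$. Since $\hat\omega_J(z)=\prod_{B\in J}\pi_B$, we have $\sum_{|J|=i}\hat\omega_J(z)=E\binom{N_z}{i}$. Newton's formula then gives $\hat\mu_p(z)=Ep(N_z)$. Also

$$E(-\theta)^{N_z}=\prod_B\big(1-(1+\theta)\pi_B\big)=\widehat{\nu^{\otimes d}}(z).$$

(b) Let $\kappa$ be the image of $\mu_p-\nu^{\otimes d}$ under $\xi\mapsto y^T\xi$, where $\|y\|\le1$. By (a), $|\hat\kappa(t)|\le\delta P(N_{ty}\ge1)\le\delta\min\{1,2t^2\}$. Lemma 3.1 gives the bound $2\sqrt2\,\delta/\pi\le\delta$.

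(c) Write $p(m)=\sum_ia_i(m/b)^i$ and let $T_k$ be the Chebyshev polynomial. V. A. Markov's inequality gives $|a_i|\le2\cdot2^iT_k^{(i)}(1)/i!$, so $\sum|a_i|\le2T_k(3)\le2\cdot6^k$. Expanding the power shows that $E(N_z/b)^i$ is an average of terms $\hat\omega_J(z)$ with $|J|\le i$, with coefficients independent of $z$. The absolute coefficients of each such $\omega_J$ sum to at most $2^k$. □

Sampling reduces the number of scenarios. The proof of the next lemma is standard and is given in Appendix A.

**Lemma 3.3** *Let $\mu=\sum_i c_iP_i$ be a finite combination of probability measures with $\sum c_i=1$, $\sum|c_i|=\Lambda$ and $\int\|\xi\|^2dP_i\le4d$. For each $K\ge2$ there is a rule $Q$ with at most $K$ scenarios, each equal to $0$ or in the support of some $P_i$, such that $D(Q,\mu)\le C\Lambda\sqrt d\,K^{-1/4}$.*

### 3.3 The reweighting algorithm

On a given family of grids we proceed as follows.

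1. Choose $\ell$. Round a standard normal variable $Z$ to the nearest point $Z'$ of $X_\ell$. Let $\nu$ be the law of $Z'$ and let $\theta=1-\nu(\{0\})$.
2. Choose a polynomial $p$ with $p(0)=1$ that approximates the sequence $(-\theta)^m$. Form $\mu_p$ with blocks of size one.
3. If desired, thin $\mu_p$ by Lemma 3.3.

In Step 1 we have $\theta<1$ and $\hat\nu\ge-\theta$. Since $|Z-Z'|\le|Z|$, the variance of $\nu$ is at most $4$, and $\sigma_\ell^2:=E(Z-Z')^2\to0$ as $\ell\to\infty$. The rounding errors of different coordinates are independent and centered. Hence every 1-Lipschitz function $u$ satisfies

$$\Big|\int u(y^T\xi)\,d(\nu^{\otimes d}-\gamma)\Big|\le\sigma_\ell\qquad(\|y\|\le1).\tag{4}$$

By (G1), the output lies on the grid of level $(\ell-1)\deg p+1$.

If $p$ interpolates $(-\theta)^m$ at $m=0,\dots,k$, then (3) is the truncated anchored expansion that underlies Smolyak's formula; see [8]. The gain comes from replacing interpolation by approximation.

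## 4 Lower and upper bounds

We use the following published results.

**Proposition 4.1** *(Ehlich–Zeller and Rivlin–Cheney; see [16]) Suppose the values of a real polynomial $R$ at $0,1,\dots,n$ lie in an interval of length $B$, and $|R(1)-R(0)|\ge a>0$. Then $\deg R\ge\sqrt{an/(a+B)}$.*

**Proposition 4.2** *(Coppersmith and Rivlin [5]) A polynomial of degree at most $k\le n$ that is bounded in absolute value by $1$ at $0,1,\dots,n$ is bounded by $Ce^{Ck^2/n}$ on $[0,n]$.*

**Proposition 4.3** *(Denjoy–Carleman; see [19, Chapter 19]) Let $\sum1/\rho_j=\infty$. Suppose $F\in C^\infty(\mathbb R)$, $\sup_j\|F^{(j)}\|_\infty/M_j<\infty$, and $F^{(j)}(0)=0$ for all $j\ge0$. Then $F=0$.*

The next lemma turns a rule into a polynomial. It is the converse of the construction in Section 3.2.

**Lemma 4.1** *Let $K\ge2$ and $1\le s\le d/12$. Let $Q$ have at most $K$ scenarios and order at most $s$. There are a set $\Omega$ of $n$ coordinates and an integer $k$, with $1\le k\le n/2$ and $k^2/n\le24\lambda$, such that for every $\varphi:\mathbb R\to\mathbb R$ the averages*

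$$p(m)=\binom nm^{-1}\sum_{S\subset\Omega,\ |S|=m}\int\varphi(\mathbf 1_S^T\xi)\,dQ,\qquad m=0,\dots,n,$$

*are the values of a polynomial of degree at most $k$.*

**Proof:** We first find $\Omega$ such that each scenario has at most $k$ nonzero coordinates in $\Omega$. If $s\le\log_2K$, take all coordinates and $k=s$.

Otherwise let $k=\lceil\log_2K\rceil\le s$ and $n=\lfloor kd/(6s)\rfloor$. Then $2k\le n\le d$ and $k^2/n\le12ks/d\le24\lambda$. Choose $\Omega$ uniformly among sets of size $n$. A given scenario has more than $k$ nonzero coordinates in $\Omega$ with probability at most

$$\binom{s}{k+1}\Big(\frac nd\Big)^{k+1}\le\Big(\frac e6\Big)^{k+1}\le\frac1{2K}.$$

So some $\Omega$ works for all scenarios.

For this $\Omega$, the map $S\mapsto\int\varphi(\mathbf 1_S^T\xi)dQ$ is a sum of functions of at most $k$ entries of $\mathbf 1_S$. It is therefore a linear combination of indicators of the events $J\subset S$ with $|J|\le k$. The average of such an indicator is $\binom m{|J|}/\binom n{|J|}$. □

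### 4.1 Shortfall costs

**Theorem 4.1** *Let $K\ge2$ and $1\le s\le d$ be integers, and let $\lambda$ be given by (1).*

1. *If $s\le d/12$, every rule $Q$ with at most $K$ scenarios and order at most $s$ satisfies*
$$\operatorname{err}(Q)\ge\varepsilon_0\max\big\{1-20\sqrt\lambda,\ ce^{-C\lambda}\big\}.$$
2. *If $K\ge d^4$, some rule with at most $K$ scenarios and order at most $s$ satisfies $\operatorname{err}(Q)\le Ce^{-c\lambda}$.*

**Proof:** *Part 1.* Let $\eta=\operatorname{err}(Q)/\varepsilon_0$. We may assume $\eta<1$. Apply Lemma 4.1 with $\varphi(v)=v^+/\varepsilon_0$. For $|S|=m$, the Gaussian integral of $\varphi(\mathbf 1_S^T\xi)$ is $\sqrt m$. By homogeneity,

$$|p(m)-\sqrt m|\le\eta\sqrt m,\qquad m=0,\dots,n.$$

In particular $p(0)=0$. Hence $R(m)=p(m)^2/m$ is a polynomial of degree at most $\bar k=2k-1$, and

$$R(0)=0,\qquad(1-\eta)^2\le R(m)\le(1+\eta)^2\quad(m=1,\dots,n).$$

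Since $(1-\eta)^2+(1+\eta)^2\le4$, Proposition 4.1 gives $2k\ge(1-\eta)\sqrt n/2$. Thus $1-\eta\le4\sqrt{24\lambda}\le20\sqrt\lambda$.

Next, $|R-1|\le3\eta$ at $1,\dots,n$. We have $\bar k\le n-1$ and $\bar k^2/(n-1)\le192\lambda$. Proposition 4.2 gives $|R-1|\le C\eta e^{C\lambda}$ on $[1,n]$. By the extremal property of Chebyshev polynomials,

$$1=|R(0)-1|\le C\eta e^{C\lambda}\,T_{\bar k}\Big(1+\frac2{n-1}\Big).$$

The last factor is at most $\exp(2\bar k/\sqrt{n-1})\le e^{1+192\lambda}$. So $\eta\ge ce^{-C\lambda}$.

*Part 2.* Let $h=\min\{s,\log_2K\}$, so that $h\ge\lambda$. If $h<64$, take $Q=\delta_0$. Otherwise put

$$k=\lfloor h/64\rfloor,\qquad g=\lfloor s/k\rfloor,\qquad b=\lceil d/g\rceil.$$

Then $kg\le s$ and $k\le b\le4dk/s$, so $k^2/b\ge\lambda/512$.

Let $\nu$ be the standard normal law, so that we may take $\theta=0$. Lemma A.1 in the appendix gives a polynomial $p$ of degree at most $k$ with $p(0)=1$, $|p|\le1$ on $[0,b]$, and $|p(m)|\le6e^{-k^2/(36b)}$ for $m=1,\dots,b$. By Lemma 3.2(b), $D(\mu_p,\gamma)\le6e^{-c\lambda}$.

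By Lemma 3.2(c), we may apply Lemma 3.3 with $\Lambda\le2\cdot12^k\le2K^{1/16}$. Since $\sqrt d\le K^{1/8}$, we obtain a rule of order at most $s$ with $D(Q,\mu_p)\le CK^{-1/16}\le C2^{-\lambda/16}$. □

For $s\le d/12$ and $d^4\le K\le2^s$, the best error is therefore $K^{-\Theta(s/d)}$, up to constant factors. The lower bound covers every way of pruning and reweighting a grid. If $2\le q\le d/12$, any $K\ge2$ points of $\mathcal H(q,d)$, with any weights, have error at least $cK^{-Cq/d}$. For whole grids we obtain the following.

**Corollary 4.1** *Fix $0<\varepsilon<\varepsilon_0$ and let $d\to\infty$. The least level at which $\mathcal H(q,d)$ supports a rule with $\operatorname{err}(Q)\le\varepsilon$ is $\Theta(\sqrt d)$. The least cardinality of a grid that supports such a rule is given in Table 1. The constants depend on $\varepsilon$ and on the sets $X_\ell$.*

| | Regular grid | Generalized grid |
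|---|---|---|
| Real weights | $\exp\Theta(\sqrt d\log d)$ | $\exp\Theta(\sqrt d)$ |
| Nonnegative weights | $\exp\Theta(d)$ | $\exp\Theta(d)$ |

Table 1: Least grid size for a fixed error.

**Proof:** Let $\eta=\varepsilon/\varepsilon_0$, and let $Q$ have order $s$ and error at most $\varepsilon$. Since $\lambda\le s^2/d$, Theorem 4.1 gives $s\ge\min\{d/12,(1-\eta)\sqrt d/20\}$. The lower bounds for real weights follow from (G1)–(G3).

For the upper bounds, perform Step 1 with $\sigma_\ell\le\varepsilon/3$. Let $\delta=\varepsilon/9$ and choose an integer $L\ge1$ with $\theta^L\le\delta$. Let $f$ equal $(-\theta)^m$ at the integers $0\le m<L$, vanish on $[L,\infty)$, and be linear between consecutive integers. The even periodic function $\phi\mapsto f(d\sin^2(\phi/2))$ has Lipschitz constant at most $2\sqrt{dL}$. By Jackson's theorem it is within $C\sqrt{dL}/k$ of a cosine polynomial of degree $k$. Hence some algebraic polynomial of degree $k=O(\sqrt d)$ is within $\delta$ of $f$ on $[0,d]$.

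Adding a constant gives a polynomial $p$ with $p(0)=1$, $|p|\le2$ on $[0,d]$, and $|p(m)-(-\theta)^m|\le\varepsilon/3$ for $m=1,\dots,d$. Lemmas 3.2 and 3.3 and inequality (4) give a rule with error at most $\varepsilon$ and $K=\exp O(\sqrt d)$ scenarios. These lie in $X_\ell^d$ and have order at most $k$. Facts (G1) and (G2) give the bounds for regular grids. Each scenario lies in a tensor grid of at most $2^{\ell k}$ points, and the union of these is a generalized grid of size $\exp O(\sqrt d)$.

Now let the weights be nonnegative. For every $y$, the integral $\int|y^T\xi|dQ$ lies between $2\varepsilon_0(1-\eta)\|y\|$ and $2\varepsilon_0(1+\eta)\|y\|$. Sum the lower bound over the coordinate vectors, and average the upper bound over $y\sim\gamma$. This gives

$$2\varepsilon_0(1-\eta)d\le\int\|\xi\|_1dQ\le\sqrt s\int\|\xi\|\,dQ\le(1+\eta)\sqrt{sd}.$$

So $s=\Omega(d)$, and (G3) applies. Conversely, $\nu^{\otimes d}$ has error at most $\varepsilon$ by (4). It lies on $\mathcal H(d(\ell-1)+1,d)$, which has $\exp O(d)$ points. □

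In contrast, Lemma 3.3 with $\mu=\gamma$ shows that $O(d^2)$ unrestricted scenarios reach any fixed error.

### 4.2 Smooth costs

**Theorem 4.2** *Let $q_M(\varepsilon,d)$ be the least level at which $\mathcal H(q,d)$ supports a rule with $\operatorname{err}_M(Q)\le\varepsilon$.*

1. *If $\sum1/\rho_j=\infty$, then $\sup_dq_M(\varepsilon,d)<\infty$ for every $\varepsilon>0$.*
2. *If $\sum1/\rho_j<\infty$, there is $\varepsilon_M>0$ with the following property. If $Q$, $K$ and $s$ are as in Lemma 4.1 and $\operatorname{err}_M(Q)\le\varepsilon_M$, then $\lambda\ge c$. Consequently $q_M(\varepsilon,d)=\Theta(\sqrt d)$ for each fixed $0<\varepsilon\le\varepsilon_M$.*

**Proof:** *Part 1.* Replacing $\rho_j$ by $\max\{\rho_j,j\}$ enlarges the class. By Cauchy's condensation test, the series still diverges. We may thus assume $M_j\ge j!$, so that $1\le W(t)\le e^t$.

Put $V(m)=W(\sqrt m/6)$. Let $\mathcal E$ be the space of sequences $(a_m)_{m\ge0}$ with $a_m/V(m)\to0$, normed by $\sup|a_m|/V(m)$. It contains $(-\theta)^m$ and all polynomials, because $V$ grows faster than every power.

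We claim that polynomials are dense in $\mathcal E$. A continuous functional on $\mathcal E$ is a sequence $(\zeta_m)$ with $\sum|\zeta_m|V(m)<\infty$. Set

$$F(t)=\sum_m\zeta_m\cos(t\sqrt m/6).$$

Then $\|F^{(j)}\|_\infty\le M_j\sum|\zeta_m|V(m)$. If the functional annihilates polynomials, all derivatives of $F$ vanish at $0$. Proposition 4.3 gives $F=0$, so $\zeta=0$ by uniqueness of Fourier transforms. The Hahn–Banach theorem proves the claim.

Perform Step 1 with $\sigma_\ell\le\varepsilon/2$, and let $\delta>0$. By density, and after adding a constant, there is a polynomial $p$ with

$$p(0)=1,\qquad|p(m)-(-\theta)^m|\le\delta V(m)\quad(m=1,2,\dots).$$

It does not depend on $d$. Form $\mu_p$ with blocks of size one.

Fix $\|y\|\le1$, and let $\kappa$ be the image of $\mu_p-\nu^{\otimes d}$ under $\xi\mapsto y^T\xi$. With $N=N_{ty}$, Lemma 3.2(a) and a union bound give

$$|\hat\kappa(t)|\le\delta\,E[V(N);N\ge1],\qquad P(N\ge m)\le\frac{(2t^2)^m}{m!}.$$

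Recall that $V(m)\le e^m$. For $0\le t\le1$, the expectation is at most $e^{2et^2}-1\le Ct^2$. For $t\ge1$, split at $N=36t^2$ to obtain

$$E\,V(N)\le W(t)+\sum_{m>36t^2}\Big(\frac{2e^2t^2}{m}\Big)^m\le W(t)+\sum_{m\ge1}2^{-m}\le2W(t).$$

Lemma 3.1 now gives $|\int u\,d\kappa|\le C\delta$ for all $u\in\mathcal U_M$. Choose $\delta$ with $C\delta\le\varepsilon/2$. By (4), $\operatorname{err}_M(\mu_p)\le\varepsilon$. The rule $\mu_p$ lies on the grid of level $(\ell-1)\deg p+1$ for every $d$.

*Part 2.* Write $C_M$ for constants depending only on $M$. Let

$$\varphi(v)=\Big(\frac{\sin(v/2)}{v/2}\Big)^2.$$

This function has exponential type one. Bernstein's inequality gives $|\varphi'|\le1$ and $\|\varphi^{(j)}\|_{L^1}\le\|\varphi\|_{L^1}=2\pi$. Also $|\varphi''(v)|\le C/(1+v^2)$. For $m\ge1$ put

$$f_m(v)=\frac{\varphi(\sqrt m\,v)}{\sqrt m\,W(\sqrt m)}.$$

Since $W(t)\ge t^j/M_j$, we have

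$$|f_m'|\le1,\qquad\|f_m^{(j+2)}\|_{L^1}\le2\pi M_j,\qquad|f_m''(v)|\le\frac{CM_1}{1+v^2}.$$

To obtain convex test functions, take $u_0$ with $u_0'=\arctan$. Then $u_0''(v)=\operatorname{Im}(v-i)^{-1}$, so $\|u_0^{(j+2)}\|_{L^1}\le\pi j!$. The sequence $1/\rho_j$ is monotone and summable, so $j/\rho_j\to0$ and $j!\le C_MM_j$. Therefore

$$f_m=(f_m+CM_1u_0)-CM_1u_0$$

is $C_M$ times a difference of two members of $\mathcal U_M$.

Apply Lemma 4.1 to $\varphi$, and test $f_m$ in the directions $y=\mathbf 1_S/\sqrt m$. With $H(m)=E\varphi(\sqrt mZ)$ we obtain $p(0)=H(0)=1$ and

$$|p(m)-H(m)|\le C_M\operatorname{err}_M(Q)\sqrt m\,W(\sqrt m),\qquad m=0,\dots,n.\tag{5}$$

Here $0\le H\le1$, and $a:=1-H(1)>0$ is an absolute constant.

We cancel the growth in (5) with a polynomial of low degree. It is an analogue of the products of sinc functions used in [19, Chapter 19]. Put $\rho_0=1$ and $\rho_j'=\max\{\rho_j,A\}$. Choose $A$, depending only on $M$, so large that

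$$\sum_{j\ge0}1/\rho_j'\le\sqrt a/6.$$

If $\rho_j'<\sqrt n$, let $n_j$ be the least odd integer with $n_j\ge\sqrt n/\rho_j'$, and define

$$\Psi_j(m)=\frac{\sin(n_j\phi)}{n_j\sin\phi},\qquad m=n\sin^2\phi.$$

This is a polynomial in $m$ of degree $(n_j-1)/2\le\sqrt n/\rho_j'$. For all other $j$ put $\Psi_j=1$. In both cases $\Psi_j(0)=1$ and $|\Psi_j(m)|\le\min\{1,\rho_j'/\sqrt m\}$ on $(0,n]$.

The product $\Psi=\prod_{j\ge0}\Psi_j$ has degree at most $\sqrt{an}/6$. On $(0,n]$ it satisfies

$$|\Psi(m)|\sqrt m\,W(\sqrt m)\le\prod_{j\ge0}\min\Big\{1,\frac{\rho_j'}{\sqrt m}\Big\}\max\Big\{1,\frac{\sqrt m}{\rho_j}\Big\}\le\prod_{j\ge0}\frac{\rho_j'}{\rho_j}.$$

The last product has finitely many factors different from one, and it depends only on $M$. By (5), we can choose $\varepsilon_M$ so that $\operatorname{err}_M(Q)\le\varepsilon_M$ implies $|p\Psi-H\Psi|\le a/2$ at $0,\dots,n$.

Then $R=p\Psi$ has $R(0)=1$, $R(1)\le1-a/2$, and $|R|\le2$ at $0,\dots,n$. Proposition 4.1 gives

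$$k+\sqrt{an}/6\ge\deg R\ge\sqrt{an}/3.$$

Hence $24\lambda\ge k^2/n\ge a/36$.

Since $\lambda\le s^2/d$, fact (G1) gives $q_M(\varepsilon,d)=\Omega(\sqrt d)$ for $\varepsilon\le\varepsilon_M$. The matching upper bound follows from Corollary 4.1 and $\operatorname{err}_M\le3\operatorname{err}$. □

For the Gevrey bounds $M_j=(j!)^\tau$ with $\tau>0$, the level is bounded for every $\varepsilon$ exactly when $\tau\le1$. If only finitely many of the derivative bounds are imposed, the resulting class contains some $\mathcal U_M$ with $\sum1/\rho_j<\infty$. So the lower bound holds for every finite order of differentiability.

## 5 Examples

### 5.1 CVaR model with Smolyak's weights

Let $U_\ell$ be symmetric probability measures with finite support in $[-C_0\ell,C_0\ell]$. Assume

$$U_1=\delta_0,\qquad U_2=\tfrac49\delta_0+\tfrac5{18}(\delta_a+\delta_{-a}),\qquad a>0.$$

With $a\approx1.212$, these are the first two transformed Gauss–Patterson rules used in [3]. The support condition holds whenever the untransformed nodes of level $\ell$ stay at distance at least $e^{-C\ell^2}$ from $0$ and $1$. With $U_0=0$, Smolyak's rule is

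$$A_q=\sum_{\sum_j(\ell_j-1)\le q-1}\ \bigotimes_{j=1}^d(U_{\ell_j}-U_{\ell_j-1}).$$

**Example 5.1** *Take $d$ assets with returns $r+\xi_j$, where $r>0$ is also the required mean return. The CVaR model of [3] with confidence level $\beta\in(0,1)$ becomes*

$$\text{minimize }\ \alpha+\frac1{1-\beta}\int(-r-x^T\xi-\alpha)^+d\gamma\quad\text{subject to }x\ge0,\ \textstyle\sum_jx_j=1,\ \alpha\in\mathbb R.$$

Its optimal value is at least the mean loss $-r$. Let $z_q$ be the optimal value when $A_q$ replaces $\gamma$.

**Theorem 5.1** *There are $c>0$ and $d_0$, depending only on $a$ and $C_0$, such that $z_q\le-r-cd$ whenever $d\ge d_0$ and $3\le q\le d/2+1$.*

**Proof:** Constants in this proof may depend on $a$ and $C_0$. Let $k=q-1$, and let $\mu_m$ be the image of $A_q$ under $\xi\mapsto\xi_1+\cdots+\xi_m$. Terms of $A_q$ with $\ell_j\ge2$ for some $j>m$ contribute nothing. Group the other terms by the number of indices $\ell_j\ge2$. This gives

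$$\hat\mu_m(\pi/a)=\sum_{i=0}^kb_i\binom mi,\qquad b_k=\big(\hat U_2(\pi/a)-1\big)^k=(-10/9)^k,$$

with $b_i$ independent of $m$.

Let $h=\lfloor d/k\rfloor\ge2$. The $k$-th difference of this polynomial with step $h$ is $(-10h/9)^k$. Hence some $m\in\{0,h,\dots,kh\}$ has

$$|\hat\mu_m(\pi/a)|\ge B:=(5h/9)^k\ge\Big(\frac{5d}{18k}\Big)^2\Big(\frac{10}9\Big)^{k-2}\ge cd^2k^3 .$$

Since $B>1$, we have $m\ne0$.

Apply Lemma 3.1 to $\kappa=\mu_m-\delta_0$. The function $G$ vanishes outside $[-2C_0k,2C_0k]$. The rule $A_q$ has marginals $U_q$ and is symmetric in each coordinate. Therefore

$$\int G=\frac m2\int v^2dU_q\le2C_0^2dk^2,\qquad\int|G|\ge|\hat G(\pi/a)|\ge\frac{a^2}{\pi^2}(B-1).$$

For large $d$, the negative part of $G$ thus has integral at least $cB$. As $G$ is even, some $t\in[0,2C_0k]$ has $G(t)\le-cB/k\le-cd^2k^2$.

Invest equally in the first $m$ assets and take $\alpha=-r+t/m$. For large $d$,

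$$z_q\le-r+\frac1m\Big(t+\frac{G(t)}{1-\beta}\Big)\le-r-cd.\qquad\square$$

The failure starts in low dimension. At level $3$, with the seven-point Gauss–Patterson rule as $U_3$, the estimate of $E(d^{-1}\sum_j\xi_j)^+$ is

$$\int v^+dU_3-a(5/18)^2(d-1)\approx0.386-0.0935\,(d-1).$$

It is negative for $d\ge6$. The CVaR experiment in [3] has $d=3$.

### 5.2 Barrier regularization

**Example 5.2** *For $\tau>0$, regularize the recourse problem $v^+=\min\{z:z\ge0,\ z\ge v\}$ by*

$$u_\tau(v)=\min_z\{z-\tau\log z-\tau\log(z-v)\}.$$

With $S=\sqrt{v^2+4\tau^2}$, direct calculation gives

$$u_\tau'(v)=\frac12+\frac{v}{2(2\tau+S)},\qquad u_\tau''(v)=\frac{\tau}{S(2\tau+S)}.$$

Thus $0<u_\tau'<1$ and $u_\tau''$ is a probability density. This density is holomorphic for $|\operatorname{Im}v|<2\tau$, and its modulus is at most $C\tau/(\tau^2+|v|^2)$ for $|\operatorname{Im}v|\le\tau$. Cauchy's estimates place $u_\tau$ and all its translates in $\mathcal U_M$ with $M_j=(C/\tau)^jj!$. This class is quasi-analytic.

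By Theorem 4.2 and (G2), for fixed $\tau$ and $\varepsilon$, a reweighted grid of bounded level and polynomial size approximates the regularized objective within $\varepsilon$ in every dimension.

### 5.3 Discussion

The upper bounds concern costs that depend on one linear form, and they do not extend to all linear recourse. For example, $\|\xi\|_1$ and the sum of the $s$ largest $|\xi_j|$ are both values of small linear programs. They agree on all scenarios of order at most $s$, but their Gaussian means differ by a factor of at least $c\sqrt{d/s}$.

Theorem 4.1 is a worst-case statement about $(\mathcal P)$, and hence about the CVaR objective as a function of $(x,\alpha)$. It does not bound from below the error left after minimizing over $\alpha$ at one fixed $\beta$, since specially designed weights may be accurate at that minimum alone. Theorem 5.1 does treat the minimized value, for Smolyak's weights.

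Finally, part 1 of Theorem 4.2 is an existence result and gives no explicit dependence of the level on $\varepsilon$. Our weights can be large and of both signs, so the approximate problems need not be convex.

## Appendix A: Two auxiliary proofs

**Proof of Lemma 3.3:** Let $L=K-1$. Draw $L$ independent pairs $(\epsilon_k,\xi^k)$ by choosing $i$ with probability $|c_i|/\Lambda$, setting $\epsilon_k=\operatorname{sign}c_i$, and drawing $\xi^k$ from $P_i$. Give $\xi^k$ the weight $\Lambda\epsilon_k/L$. Give the origin the weight that makes the total one.

We have $v=v^+-(-v)^+$ and $(v-\alpha)^+=v-\alpha+(\alpha-v)^+$. So restricting to $\alpha\ge0$ changes $D(Q,\mu)$ by at most a factor $3$. For $\alpha\ge0$ the function $f(\xi)=(y^T\xi-\alpha)^+$ vanishes at the origin. Hence $\int f\,d(Q-\mu)=\Lambda Y_f$, where

$$Y_f=\frac1L\sum_k\epsilon_kf(\xi^k)-E\epsilon_1f(\xi^1).$$

Let $A>0$ and let $r_k$ be independent random signs. Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] each cost a factor $2$, and give

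$$E\sup_{y,\ 0\le\alpha\le A}|Y_f|\le\frac4L\,E\sup_{y,\ 0\le\alpha\le A}\Big|\sum_kr_k(y^T\xi^k-\alpha)\Big|\le\frac{4(2\sqrt d+A)}{\sqrt L}.$$

For $\alpha>A$ we have $0\le f(\xi)\le\|\xi\|^2/(4A)$, so $E\sup_{y,\ \alpha>A}|Y_f|\le2d/A$. Taking $A=\sqrt d\,L^{1/4}$ gives $E\,D(Q,\mu)\le C\Lambda\sqrt d\,K^{-1/4}$. Some outcome satisfies this bound. □

The next lemma is known in substance [2, 10]. We give the polynomial form of the construction in [2], because we need boundedness on the whole interval.

**Lemma A.1** *For integers $1\le k\le b$ there is a polynomial $p$ of degree at most $k$ with $p(0)=1$, $|p|\le1$ on $[0,b]$, and $|p(m)|\le6e^{-k^2/(36b)}$ for $m=1,\dots,b$.*

**Proof:** Let $L=\lfloor k^2/(36b)\rfloor\le b$. If $L=0$, take $p=1$. Otherwise, for $1\le i\le L$ put $n_i=\lceil\sqrt{b/i}\rceil$ and

$$p_i(m)=T_{n_i}\Big(1-\frac mi\big(1-\cos\tfrac{\pi}{2n_i}\big)\Big).$$

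On $[0,b]$ the argument lies in $[1-\pi^2/8,1]$, so $|p_i|\le1$. Also $p_i(0)=1$ and $p_i(i)=0$. With $n_0=\lceil\sqrt{bL}\rceil$, put

$$p_0(m)=\frac{T_{n_0}(1+2(L-m)/b)}{T_{n_0}(1+2L/b)}.$$

Then $p_0(0)=1$ and $|p_0|\le1$ on $[0,b]$. The denominator equals $\cosh(2n_0\operatorname{arsinh}\sqrt{L/b})\ge e^L/2$, so $|p_0|\le2e^{-L}$ on $[L,b]$.

The product $p=\prod_{i=0}^Lp_i$ has degree at most $6\sqrt{bL}\le k$. At $1,\dots,b$ it is bounded by $2e^{-L}\le6e^{-k^2/(36b)}$. □
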